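# Random drift and the minimal cost of institutional incentives in structured populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions can promote cooperation on a network by rewarding all cooperators or fining all defectors. In the pair approximation, the protocol of least cumulative quadratic cost is the same constant for both incentives, and punishment is cheaper unless cooperators are initially rare. We ask what remains of this in a finite population, where an observant institution can let random drift do part of its work. We determine, to leading order, the minimal expected quadratic cost of reaching a target fraction of cooperators with probability tending to one and with no deadline. We treat the prisoner's dilemma under four update rules, on random regular networks and the square lattice, when the size $N$ tends to infinity and the selection strength $\omega$ satisfies $N\omega=o(\sqrt{\ln N})$. If $N\omega$ is bounded, reward is cheaper than punishment for all fixed initial and target fractions. The ratio is of order $\ln N$ on random regular networks and $\ln N\ln\ln N$ on the lattice. The deterministic cost of punishment, with a corrected rate constant on the lattice, is recovered as soon as $N\omega\to\infty$. The cost of reward passes through a transition at $N\omega\asymp\ln\ln N$, whose profile we compute. All proofs concern the full Markov chain.

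## 1. Introduction

Population structure alone sustains cooperation only for some payoffs and update rules [1]. In the other cases an institution may step in with rewards or fines, and it then needs to know the cheapest way of doing so.

Building on the well-mixed analysis in [3], Wang, Chen, Xiao, Szolnoki and Vasconcelos [2] solved this problem on regular networks in the pair approximation. Their optimal reward and optimal fine both equal twice the threshold incentive for cooperation, so no monitoring is needed. For raising the fraction of cooperators from $p_0$ to $1-\delta$, punishment is cheaper exactly when $p_0>\delta$. Extensions to combined incentives [4] and observation errors [5] also use deterministic dynamics.

Stochastic studies of incentives have concentrated on well-mixed populations and linear costs [6, 7]. They include schemes that pay a fixed reward only when cooperators are few [8, 9], which are the closest precedent for the protocol found here. For a different objective, the maintenance of diversity, feedback is known to be valuable [10], and optimal controls can switch off over a range of states [11]. On networks without an institution, Chen proved the diffusion limit for $N\omega=O(1)$ [12] and the replicator limit for $1/N\ll\omega\ll1$ [13], under death-birth updating.

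These limit theorems do not determine the optimal cost, because the problem in [2] has no deadline. A handful of cooperators is cheap to reward. An institution could protect that handful, pay almost nothing otherwise, and wait for a fluctuation to reach the target. How much does this save, and how strong must selection be before it stops paying? The question bears directly on [2], whose simulations have $N\omega=1$.

We answer it for the quadratic cost of [2], on random regular networks and the square lattice, in the range $N\omega=o(\sqrt{\ln N})$. The upper and lower bounds match, constants included. On random regular networks with $1\ll N\omega\ll\ln\ln N$, where the replicator limit of [13] already holds, the minimal cost of reward is a vanishing fraction of the deterministic optimum. Punishment has no such saving.

## 2. Results

We consider $N$ individuals who play the prisoner's dilemma with benefit $b$ and cost $c$ on a $k$-regular network. The institution either rewards every cooperator ($v=R$) or fines every defector ($v=P$) by an amount $\mu$ per interaction. It may adjust $\mu$ using the whole history. Fines are limited to $k\omega\mu\le1/2$, which keeps fitness positive.

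With $n$ cooperators there are $q=n$ or $q=N-n$ recipients, and cost accrues at rate $(kq\mu)^2/2$. Let $\mathcal J_v$ be the infimum of the expected cost of taking $n$ from $n_0=\lfloor p_0N\rfloor$ to $n_1=\lceil(1-\delta)N\rceil$ with failure probability at most $\varepsilon$. Section 4 gives the details.

The death-birth (DB), birth-death (BD), imitation (IM) and pairwise-comparison (PC) rules enter through the following constants.

| Rule | $r$ | $g$ | $\alpha$ | threshold $\theta=c-\alpha b/k$ |
|---|---|---|---|---|
| DB | $1$ | $k$ | $1$ | $c-b/k$ |
| BD | $1$ | $k$ | $0$ | $c$ |
| IM | $\frac{k}{k+1}$ | $\frac{k(k+2)}{k+1}$ | $\frac{k}{k+2}$ | $c-b/(k+2)$ |
| PC | $\frac12$ | $k$ | $0$ | $c$ |

The network enters through three quantities. The tree-like expanders, defined in section 4.1, include random regular networks.

| Network | $\kappa$ | $\Lambda$ | $s(x)$ |
|---|---|---|---|
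| tree-like expander | $\frac{k-2}{k-1}$ | $\ln N$ | $\kappa$ |
| square lattice | $\pi/\ln N$ | $\ln N\,\ln\ln N$ | $\pi/\ln(x+30)$ |

Put $\sigma=g\theta N\omega$, $\beta=rg\kappa\theta\omega$ and $J_0=(2kN\theta)^2/(2\beta)$. The deterministic costs of the constant protocol $\mu=2\theta$ are

$$J_R^*=J_0\int_{p_0}^{1-\delta}\frac{p}{1-p}\,dp,\qquad J_P^*=J_0\int_{p_0}^{1-\delta}\frac{1-p}{p}\,dp. \tag{1}$$

On tree-like expanders these are exactly the formulas of [2]. On the lattice we have replaced the pair-approximation value $\kappa=2/3$ by $\pi/\ln N$.

### 2.1. Minimal cumulative costs

**Theorem 1.** *Fix $b$, $c$, $k$, an update rule with $\theta>0$, and $0<p_0<1-\delta<1$. Let $N\to\infty$ along tree-like expanders or square lattices, with*

$$0<N\omega=o(\sqrt{\ln N}),\qquad e^{-(\ln N)^2/3}\le\varepsilon\to0 .$$

*Then, uniformly over initial configurations with $n_0$ cooperators,*

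$$\mathcal J_v=(1+o(1))\,\frac{J_0}{\sigma}\int_{p_0}^{1-\delta}\frac{dp}{Y_v(p)}, \tag{2}$$

*where*

$$Y_R(p)=\Lambda e^{-\sigma p}+\frac{1-p}{(1+\sigma)p},\qquad Y_P(p)=\int_0^p e^{-\sigma(p-x)}\frac{x}{1-x}\,dx. \tag{3}$$

*The protocol (6) below attains (2).*

The proof is in the supplementary material.

### 2.2. Optimal incentive protocols

A formal calculation explains (3), though it is not the proof. Write

$$u=g\omega\mu,\qquad u_0=g\omega\theta=\sigma/N,\qquad h(x)=s(x)\,x\,(1-x/N).$$

Suppose that $n$ were a diffusion with generator $rh(x)[\partial_x^2+(u-u_0)\partial_x]$. We would have a one-dimensional homing problem [14], with rescaled Hamilton-Jacobi-Bellman equation

$$\min_u\{h[F''+(u-u_0)F']+q^2u^2/2\}=0.$$

The substitution $F'=-2/y$ makes it linear:

$$y'+u_0y=h/q^2,\qquad u=2h/(q^2y). \tag{4}$$

For reward, $h/q^2\approx s(x)/x$ when $x\ll N$. Every scale between one cooperator and $N$ cooperators therefore contributes to $y$, and the contributions add up to $\kappa\Lambda$. For punishment these scales contribute almost nothing, since protecting a few cooperators means fining nearly everyone.

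The actual protocol is (4) with a barrier against extinction. Define

$$\psi_R(x)=\frac{s(x)(1-x/N)}{x+1},\qquad \psi_P(x)=\frac{s(x)(x+1)}{N(N-x)}, \tag{5}$$

and, with $m=(\ln N)^8$,

$$\varphi(x)=\frac{xe^{-m/x}}{x+m^3}\psi_v(x),\quad y(x)=\int_0^xe^{-u_0(x-x')}\varphi(x')\,dx',\quad \mu(n)=\frac{2\varphi(n)}{g\omega\,y(n)}. \tag{6}$$

The institution gives up, and sets $\mu=0$ for good, if $n$ falls to $n_*=\lfloor m^{3/4}\rfloor$. The protocol uses only the number of cooperators, so knowing their positions saves nothing at leading order.

By Lemma S4, at a fixed fraction $p=n/N\in(0,1-\delta)$ the protocol satisfies

$$\mu_R\sim2\theta\,\frac{1-p}{\sigma p\,Y_R(p)},\qquad \mu_P\sim2\theta\,\frac{p}{\sigma(1-p)\,Y_P(p)}. \tag{7}$$

Suppose that $\sigma\sim\lambda\ln\ln N$ with $0<\lambda<\infty$. Then the fine tends to $2\theta$ at every such $p$. The reward tends to $0$ for $p<1/\lambda$ and to $2\theta$ for $p>1/\lambda$.

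### 2.3. Comparison between reward and punishment

**Corollary 2.** *Under the assumptions of Theorem 1:*

*(i) If $\sigma$ is bounded, then $\mathcal J_P/\mathcal J_R\asymp\Lambda$.*

*(ii) If $\sigma\to\infty$, then $\mathcal J_P\sim J_P^*$. If also $\sigma/\ln\ln N\to\lambda\in[0,\infty]$, then*

$$\frac{\mathcal J_R}{J_0}\to\int_{p_\lambda}^{1-\delta}\frac{p}{1-p}\,dp,\qquad p_\lambda=\min\{1-\delta,\max\{p_0,1/\lambda\}\}. \tag{8}$$

*Proof.* For bounded $\sigma$ we have $Y_R\asymp\Lambda$ and $Y_P\asymp1$. For $\sigma\to\infty$ we have $\sigma Y_P\to p/(1-p)$ uniformly on $[p_0,1-\delta]$. Since $\ln\Lambda\sim\ln\ln N$, the term $\sigma\Lambda e^{-\sigma p}$ tends to infinity for $p<1/\lambda$ and to zero for $p>1/\lambda$. Dominated convergence in (2) gives (8). ∎

In case (ii), $\mathcal J_R=o(J_R^*)$ exactly when $\lambda\le1/(1-\delta)$, and $\mathcal J_R\sim J_R^*$ exactly when $\lambda\ge1/p_0$.

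If $p_0<\delta$, reward is cheaper for every $\lambda$. If $p_0>\delta$, let $x_*\in(p_0,1-\delta)$ be the unique solution of

$$(1-x_*)e^{x_*}=\delta(1-\delta)e^{p_0}/p_0 .$$

Comparing (8) with (1) shows that reward is cheaper for $\lambda<1/x_*$ and punishment is cheaper for $\lambda>1/x_*$.

In this regime the saving requires large rewards per interaction.

**Proposition 3.** *Under the assumptions of Theorem 1, let $\sigma\to\infty$. Every rewarding protocol with failure probability at most $\varepsilon$, and with $\mu$ bounded by a constant independent of $N$, has expected cost at least $(1-o(1))J_R^*$.*

## 3. Discussion

Reward and punishment have the same first-order effect on the dynamics, which is why they share an optimal protocol in [2]. Random drift separates them, because it makes states with very few cooperators relevant even when the population starts far from those states. In the range we treat, the rule that punishment is cheaper for $p_0>\delta$ holds only beyond a selection strength of order $\ln\ln N/N$.

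The lattice differs from the pair approximation in a second way. Clustering reduces the number of cooperator-defector links to order $N/\ln N$. When $\sigma\to\infty$ within our range, the minimal cost of punishment is therefore asymptotic to $2\ln N/(3\pi)$ times the value in [2].

The results rely on two features of the objective in [2]: expenditure is squared, and waiting is free. A deadline or a charge for monitoring would define a different problem. We have not treated stronger selection, irregular networks, or the best unbounded schedule without monitoring. Finally, the error terms decay very slowly, and we claim no numerical accuracy at $N=100$.

## 4. Model and Methods

### 4.1. Population structures

Let $P$ be the adjacency matrix divided by $k$. A sequence of simple $k$-regular graphs, with $k\ge3$ fixed, consists of *tree-like expanders* if:

- the second largest eigenvalue of $P$ is at most $1-\gamma$ for a fixed $\gamma>0$;
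- for each length, the number of cycles of that length is bounded in $N$.

A uniformly random $k$-regular graph has the first property with probability tending to one [15]. Its expected number of cycles of each length is bounded in $N$ [16]. By Markov's inequality, our results therefore hold for it in probability.

The *square lattice* is the $\sqrt N\times\sqrt N$ torus, with $k=4$.

### 4.2. Prisoner's dilemma game and institutional incentives

Set $\xi_i=1$ if $i$ cooperates and $\xi_i=0$ otherwise, so that $n=\sum_i\xi_i$. Under reward, the payoff of $i$ is

$$\Pi_i=k[b(P\xi)_i+(\mu-c)\xi_i].$$

Under punishment, $k\mu$ is subtracted from this expression. Fitness is $f_i=1-\omega+\omega\Pi_i$, with population mean $\bar f$.

### 4.3. Strategy update rules

Updates occur at total rate $N$, which gives the time unit of [2]. Individual $i$ changes strategy at rate $w_i=\sum_{j\sim i,\ \xi_j\ne\xi_i}w_{ij}$, where $w_{ij}$ equals

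$$\frac{f_j}{\sum_{l\sim i}f_l}\ \ \text{(DB)},\qquad \frac{f_j}{k\bar f}\ \ \text{(BD)},\qquad \frac{f_j}{f_i+\sum_{l\sim i}f_l}\ \ \text{(IM)},\qquad \frac{1}{k(1+e^{f_i-f_j})}\ \ \text{(PC)}.$$

### 4.4. Optimizing incentives

A protocol is a predictable process $\mu_t\ge0$, subject to $k\omega\mu_t\le1/2$ for fines. Let $\tau$ be the first time that $n\in\{0,n_1\}$. The protocol fails if $n_1$ is never reached. We define

$$\mathcal J_v=\inf\ \mathbb E\int_0^\tau\frac{(kq_t\mu_t)^2}{2}\,dt\qquad\text{subject to}\quad\mathbb P(\text{failure})\le\varepsilon .$$

---

# Supplementary Material

Section 1 computes the drift for the four update rules. Section 2 treats the relaxation of cooperator-defector links. Sections 3 and 4 construct test functions, and sections 5 and 6 prove the lower and upper bounds.

The assumptions of Theorem 1 hold throughout, and $N$ is large. We always have $n\le n_1$ and $x\le(1-\delta/2)N$. Constants denoted by $C$, or implicit in $O$, $\lesssim$ and $\asymp$, depend only on the fixed parameters. They do not depend on the auxiliary numbers $\rho$ (small), $K$ and $m$ (large), which are chosen in that order. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in the configuration and the incentive.

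Write $\mathcal C=r\,\mathbb E\int_0^\tau q^2u^2/2\,dt$. The expected cost equals $\frac{J_0}{\sigma}\frac{\kappa}{2N}\mathcal C$, so Theorem 1 asserts that

$$\inf\mathcal C\sim\frac{2N}{\kappa}\int_{p_0}^{1-\delta}\frac{dp}{Y_v(p)}. \tag{S1}$$

## 1. Drift under the four update rules

Let $L$ be the generator at the current incentive. Let $L_0$ be the generator of the voter model, whose flip rate $w_i^0$ is the fraction of neighbors disagreeing with $i$. Write $\nabla_i$ for the change caused by flipping $i$. For $d=1,2$ put

$$H_d=\langle\xi,(I-P^d)\xi\rangle=\sum_{i,j}(P^d)_{ij}\,\xi_i(1-\xi_j),\qquad D_d=\langle\xi,P^d(I-P)\xi\rangle .$$

Set $H=H_1$, so that $kH$ is the number of cooperator-defector links. For $0<n<N$,

$$1/k\le H\le n,\qquad 0\le H_2\le2H,\qquad \textstyle\sum_iw_i^0=2H.$$

Define

$$B=H+\alpha D_1=(1-\alpha)H_1+\alpha H_2,\qquad X=n-\tfrac{g\omega}{2}\,[(b-\alpha c)H_1+\alpha bH_2].$$

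Then $0\le B\le2H$, $X=n(1+O(\omega))$ and $\nabla_iX=\pm1+O(\omega)$. The correction in $X$ is a generator form of the random-walk identities behind the benefit-to-cost rules in [17].

**Lemma S1.** *For every admissible incentive, $w_i=rw_i^0(1+O(\omega+u))$, $Ln=O((\omega+u)H)$, and*

$$LX=r(uB-u_0H)+O((\omega+u)^2H).$$

*Proof.* Every fitness is at least $1/3$ and equals $1+O(\omega+u)$. Hence $w_{ij}=(r/k)(1+O(\omega+u))$, and its first-order expansion has error $O((\omega+u)^2)$, even for large $u$. Since $L_0n=0$, the first two claims follow.

Now $Ln=\sum_i\sum_{j\sim i}(\xi_j-\xi_i)w_{ij}$. Its first-order term is $\omega\langle\xi,Z\Pi\rangle$, where $Z$ equals

$$I-P^2\ \ \text{(DB)},\qquad I-P\ \ \text{(BD)},\qquad I-\Big(\frac{I+kP}{k+1}\Big)^2\ \ \text{(IM)},\qquad \frac{I-P}{2}\ \ \text{(PC)}.$$

In each case $Z=(rg/k)(I-P)(I+\alpha P)$. Therefore

$$Ln=ruB+rg\omega[-cH+(b-\alpha c)D_1+\alpha bD_2]+O((\omega+u)^2H).$$

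We have $\nabla_i\langle\xi,P^d\xi\rangle=2(1-2\xi_i)(P^d\xi)_i+(P^d)_{ii}$ and $(1-2\xi_i)w_i^0=(P\xi-\xi)_i$. These give

$$L_0H_1=2D_1,\qquad L_0H_2=2D_2-2H/k. \tag{S2}$$

Finally, $LH_d=rL_0H_d+O((\omega+u)H)$ because $\nabla_iH_d$ is bounded. Substituting into the definition of $X$ proves the last claim. ∎

## 2. Relaxation of cooperator-defector links

Replacing $H$ by an escape probability times $n(1-n/N)$ is familiar for the voter model [18, 19]. We need a version that is uniform over all configurations and has small relative error even when $n\ll N$. Put $H_{d,t}=e^{tL_0}H_d$.

**Lemma S2.** *(a) We have $0\le H_{d,t}\lesssim s(t)n$ and $|\nabla_iH_{d,t}|\lesssim s(t)$.*

*(b) For every $\rho>0$ there is a $K$ with the following property. Put $T(x)=K$ on tree-like expanders and $T(x)=Kx$ on the lattice. For all $n$ above a constant depending on $\rho$,*

$$|H_{d,t}-h(n)|\le\rho\,h(n)\qquad\text{for }T(n)\le t\le2T(n),\ d=1,2.$$

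*Proof.* Let $Q_t=e^{t(P-I)}$. Start two independent rate-one walks from each pair $(i',j')$, with weight $(P^d)_{i'j'}$. Let $M_t(i,j)$ be the total weight of the event that they have not met by time $t$ and are then at $(i,j)$. Duality between the voter model and coalescing walks [20] gives

$$H_{d,t}=\langle\xi,M_t(1-\xi)\rangle .$$

The matrix $M_t$ is symmetric and nonnegative, with zero diagonal and row sums $\nu_t(i)\le1$. So (a) follows from $\max\nu_t\lesssim s(t)$. This is trivial on expanders and is shown below for the lattice.

Put $Q=Q_{t/2}$ and $p=n/N$. Ignoring meetings after time $t/2$ shows that $QM_{t/2}Q-M_t$ has nonnegative entries. Its row sums are $Q\nu_{t/2}-\nu_t$. Writing $1-Q\xi=(1-p)-(Q\xi-p)$, we obtain

$$\big|H_{d,t}-(1-p)\langle Q\xi,\nu_{t/2}\rangle\big|\le\langle Q\xi,\nu_{t/2}\rangle-\langle\xi,\nu_t\rangle+(\max\nu_{t/2})\sqrt n\,\|Q\xi-p\|_2. \tag{S3}$$

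*Tree-like expanders.* The spectral gap gives $\|Q\xi-p\|_2\le e^{-\gamma t/2}\sqrt n$.

By reversibility, $\nu_t(i)$ is the probability of no meeting in the following experiment. Run a walk from $i$ for time $t$ and reverse it. Start the second walk $d$ random steps from the starting point of the reversed walk.

This uses $d+\mathrm{Poisson}(2t)$ steps. For any fixed radius, the ball around $i$ is a tree for all but boundedly many $i$. Hence, to any prescribed accuracy and uniformly in $t\le2K$, all but boundedly many $\nu_t(i)$ agree with the value $\tilde\nu_t$ on the infinite tree. Averaging over $i$ and letting $N\to\infty$ identifies $\tilde\nu_t$ as the probability that two walks on the tree, started $d$ random steps apart, have not met by time $t$.

Walks at distance $j$ on the tree meet with probability $(k-1)^{-j}$. So $\tilde\nu_t\to\kappa$ for both values of $d$, because

$$1-\frac1{k-1}=\Big(1-\frac1k\Big)\Big(1-\frac1{(k-1)^2}\Big)=\kappa .$$

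Both $\xi$ and $Q\xi$ have entries in $[0,1]$ summing to $n$. Taking $K$ and then $n$ large in (S3) proves (b).

*Lattice.* We use two standard estimates. The Fourier series gives $Q_t(0,0)-1/N\lesssim1/t$. Also, $Q_t(0,0)$ exceeds the return probability on $\mathbb Z^2$, which is asymptotic to $1/(\pi t)$, by $O((Nt)^{-1/2}+N^{-1})$. This holds because wrapping a unimodal one-dimensional kernel adds at most $N^{-1/2}$ at the origin.

The first estimate and positive semidefiniteness give

$$\|Q\xi-p\|_2^2\le n^2\big(Q_t(0,0)-1/N\big)\lesssim n/K\qquad(t\ge Kn).$$

By translation invariance, $\nu_t$ is a constant $\nu^{(d)}(t)$, the probability of no meeting by time $t$. The difference of the two walks jumps at rate two. Decomposing at its last visit to the origin, as in [21],

$$1=Q_{2t}(0,0)+\int_0^t2Q_{2t'}(0,0)\,\nu^{(1)}(t-t')\,dt'.$$

With $G(t)=\int_0^{2t}Q_{t'}(0,0)\,dt'$, this gives $\nu^{(1)}(t)\le\min\{1,1/G(t)\}\lesssim s(t)$. Now let $t\to\infty$ with $t\le2KN$. Then $G(t)\sim\pi^{-1}\ln t$, and the same identity at time $2t$ gives

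$$1\le Q_{4t}(0,0)+G(t)\nu^{(1)}(t)+2Q_{2t}(0,0)\int_0^t\nu^{(1)}.$$

The first and last terms tend to zero, so $\nu^{(1)}(t)\sim\pi/\ln t$. Conditioning on the first jump gives

$$\nu^{(1)}(2t)-e^{-2t}\le\nu^{(2)}(t)\le\nu^{(1)}(t).$$

Since $K$ was arbitrary, $\nu^{(2)}$ obeys the same estimates. Taking $K$ and then $n$ large in (S3) proves (b). ∎

## 3. Test functions

We use one length scale $\ell(x)$ for the lower bound and another for the upper bound:

$$\frac1\ell=\omega+\frac1{x+m}\quad(x\ge0,\ m\text{ a large constant}), \tag{S4}$$

$$\frac1\ell=\omega+\frac1x+\frac m{x^2}\quad(x\ge n_*/2,\ m=(\ln N)^8). \tag{S5}$$

Put $S(x)=1+\omega x$. In both cases $1/\ell\le1/m+o(1)$ and $\omega x/\ell=o(1)$. Moreover, $\ell$ changes by a bounded factor over a distance $\ell/4$, and $\ell\asymp x/S$ for $x\ge m/2$.

Call a pair of positive functions $(\varphi,y)$ *regular* if

$$y'+u_0y=\varphi,\qquad|\varphi'|\lesssim\frac\varphi\ell,\qquad|\varphi''|\lesssim\frac\varphi{\ell^2},\qquad N^{-3/2}\le\frac\varphi y\lesssim\frac1\ell. \tag{S6}$$

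For such a pair define

$$a=\frac{\varphi}{y^2},\qquad F(x)=\int_x^{n_1}\frac{2\,dx'}{y(x')},\qquad\Delta=\Big(\sum_{d=1}^2(H_d-h(n))^2\Big)^{1/2}.$$

The functions $y$ and $a$ obey the same derivative bounds as $\varphi$. Functions written without an argument are evaluated at $n$.

An institution that sees the configuration could time its payments to fluctuations of $H$, so knowing the mean of $H$ is not enough. The next lemma controls the squared deviation $\Delta^2$ by a perturbed test function in the sense of [22].

**Lemma S3.** *Let $(\varphi,y)$ be regular, $\rho$ small, and $m$ and $N$ large. There is a function $W\ge0$ of the configuration such that, for every admissible incentive,*

$$\begin{aligned}r^{-1}L[F(X)-W]&\ge2aH-2uB/y+E,\\ r^{-1}L[F(X)+W]&\le2aH-2uB/y-E,\end{aligned} \tag{S7}$$

*where*

$$E=\mathbf 1_{n\ge2m}\frac{a\Delta^2}{2\rho h}-6\rho H\Big(a+\frac uy\Big)-\frac{Cu^2H}{y}.$$

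*This holds for $0<n<n_1$ in case (S4) and for $n_*<n<n_1$ in case (S5). Moreover, $F(X)\pm W=(1+o(1))F(n_0)$ when $n=n_0$, and $F(x)=o(F(n_0))$ when $x=n_1+O(\omega N)$.*

*Proof. Step 1: the main term.* From (S6),

$$F''-u_0F'=2a,\qquad|F''|\lesssim a+\omega/y,\qquad|F'''|\lesssim a/\ell+\omega^2/y .$$

Lemma S1 gives $\sum_iw_i(\nabla_iX)^2=2rH(1+O(\omega+u))$. By Taylor's formula, $r^{-1}LF(X)$ equals $2a(X)H-2uB/y(X)$ up to an error of order

$$H\big[(\omega+u)^2/y+(\omega+u)(a+\omega/y)+(1+u)(a/\ell+\omega^2/y)\big].$$

Here $ua\lesssim u^2/y+a/\ell$ and $\omega^2/y\le\omega^2N^{3/2}a=o(a)$. Since $|X-n|=o(\ell)$, moving from $X$ to $n$ changes $a$ and $y$ by factors $1+o(1)$. Thus

$$\big|r^{-1}LF(X)-2aH+2uB/y\big|\le\rho H(a+u/y)+Cu^2H/y. \tag{S8}$$

*Step 2: the correction.* Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $T$ from Lemma S2, put $W(\xi)=U(n,\xi)/\rho$, where

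$$U(x,\xi)=\zeta\Big(\frac xm\Big)\frac{a(x)}{h(x)}\sum_{d=1}^2\int_0^\infty\Big[1-\zeta\Big(\frac t{T(x)}\Big)\Big]\big(H_{d,t}(\xi)-h(x)\big)^2dt$$

and $U=0$ for $x\le m$. For $n<m/2$ we have $LW=0$, so assume $n\ge m/2$. Let

$$A=\frac1{h(n)}\int_0^{3T(n)}\big(s(t)+s(n)\big)^2dt .$$

On both kinds of network $A\le C_K/\ln n$, with $C_K$ depending on $K$. For $n\le\sqrt N$ we have $S\le2$. For $n\ge\sqrt N$ we have $S^2=o(\ln n)$, by the assumption on $N\omega$. So $AS^2$ is uniformly as small as we wish once $m$ and $N$ are large.

By Lemma S2(a), for $|x-n|\le1$ and at $\xi$ or any configuration one flip away,

$$U\lesssim aAn^2,\quad|\nabla_iU|\lesssim aAn,\quad|\partial_xU|\lesssim aAnS,\quad|\partial_x^2U|+|\nabla_i\partial_xU|\lesssim aAS^2,$$

where $\nabla_i$ acts at fixed $x$. A flip at $i$ therefore changes $\rho W$ by

$$\nabla_iU+(1-2\xi_i)\partial_xU+O(aAS^2).$$

Sum against $w_i$ and use Lemma S1, $\omega n\le S\le2n$ and $an/S\lesssim1/y$. With $L_0$ also acting at fixed $x=n$,

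$$\rho LW=rL_0U+O\big(aAH(S^2+unS)\big)=rL_0U+O\big(AS^2H(a+u/y)\big). \tag{S9}$$

For $e_t=H_{d,t}-h$ we have

$$L_0e_t^2=\partial_te_t^2+\sum_iw_i^0(\nabla_ie_t)^2=\partial_te_t^2+O(s(t)^2H).$$

Integrating by parts in $t$ and applying Lemma S2(b) gives

$$L_0U\le\zeta(n/m)\frac ah\,(-\Delta^2+2\rho^2h^2)+O(aAH).$$

Now use $h^2\le2Hh+\Delta^2$, and take $AS^2$ small compared with $\rho^2$. Then (S9) yields

$$r^{-1}LW\le-\mathbf 1_{n\ge2m}\frac{a\Delta^2}{2\rho h}+5\rho H(a+u/y).$$

Together with (S8), this proves (S7).

*Step 3: boundary values.* Since $|y'|\lesssim y/\ell$, we have $F(n_0)\gtrsim N/((1+\sigma)y(n))$ for $n=n_0$ and $n=n_1$. A shift of $O(\omega N)$ from either point thus changes $F$ by $o(F(n_0))$. At $n=n_0$,

$$\rho W\lesssim aAn^2\lesssim AS^2\,\frac{n}{Sy}=o(F(n_0)).\qquad∎$$

## 4. Choice of the test functions

For the upper bound we use the pair in (6), with scale (S5). For the lower bound we use scale (S4) and solve $y'+u_0y=\varphi$ with

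$$\varphi=\psi_R+\frac{m^4}{(x+m)^2},\quad y(0)=m^3\qquad\text{(reward)}, \tag{S10}$$

$$\varphi=\psi_P+\frac{\rho\kappa}N,\quad y(0)=\frac{\rho\kappa}{1+\sigma}\qquad\text{(punishment)}. \tag{S11}$$

**Lemma S4.** *All these pairs are regular. Uniformly for $p$ in compact subsets of $(0,1-\delta/2]$,*

$$y(pN)=(1+o(1))\,\kappa Y_v(p), \tag{S12}$$

*with an extra factor $1+O(\rho)$ for (S11). For (S10) and (S11), $F(0)\lesssim F(n_0)/\rho$.*

*Proof. Regularity.* We have $|\psi_v'|\lesssim\psi_v/(x+1)$ and $|\psi_v''|\lesssim\psi_v/(x+1)^2$. This gives the derivative bounds in (S6) for (6), and for (S10) and (S11) when $x\ge m$. In these cases, integrating the equation for $y$ over $[x-\ell/4,x]$ gives $y\gtrsim\ell\varphi$.

For $x\le m$ we have $y\ge y(0)/2$. There (S10) has $\varphi\asymp m^2$ and bounded derivatives of $\psi_R$. Likewise (S11) has $\varphi\asymp\rho\kappa/N$ and derivatives $O(N^{-2})$. The same bounds follow.

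For (S10) and (S11), $y\lesssim\ln N$ and $\varphi\gtrsim\rho/(N\ln N)$. For (6), the ratio $\varphi/\psi_v$ is increasing, so

$$\varphi/y\ge\psi_v(x)\Big/\int_0^x\psi_v\gtrsim1/(N\ln^2N).$$

Hence $\varphi/y\ge N^{-3/2}$ in every case.

*Asymptotics.* Start from $e^{u_0x}y(x)=y(0)+\int_0^xe^{u_0x'}\varphi(x')\,dx'$, omitting for now the two terms containing $\rho$ in (S11). Split the integral at $x_1=N/\ln N$. Below $x_1$ the exponential is $1+o(1)$. Above $x_1$ we have $s\sim\kappa$ and $\varphi\sim\psi_v$.

For reward, $\int_0^{x_1}\psi_R\sim\kappa\Lambda$. The additions in (S10) contribute only a constant. The cutoff factor in (6) is $1-o(1)$ beyond $m^4$, and $\int_0^{m^4}\psi_R=o(\kappa\Lambda)$. The part above $x_1$ is asymptotic to $\kappa$ times

$$\int_{1/\ln N}^pe^{\sigma x}\frac{1-x}x\,dx=(1+o(1))\frac{e^{\sigma p}(1-p)}{(1+\sigma)p}+o(\Lambda).$$

To check this identity, pass to a subsequence on which $\sigma$ is bounded or tends to infinity. In the first case the integral is $O(\ln\ln N)$ and the main term is bounded. In the second, the range $x\le1/\sigma$ contributes $O(\ln\ln N)$, and Laplace's method applies to the rest. This proves (S12) for reward.

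For punishment, the part below $x_1$ is $O(\ln^{-2}N)=o(\kappa)$, which gives (S12). The omitted terms of (S11) add between $\rho\kappa/(1+\sigma)$ and $3\rho\kappa/(1+\sigma)$ to $y$ at every point. Since $Y_P\asymp1/(1+\sigma)$ on the compact set, this gives both the factor $1+O(\rho)$ and the bound on $F(0)$.

*The bound on $F(0)$ for (S10).* For $\sqrt N\le x\le n_0$,

$$y(x)\ge e^{-\sigma p_0}\int_0^{\sqrt N}\psi_R\gtrsim\kappa\Lambda e^{-\sigma p_0},\qquad y(x)\gtrsim\ell\varphi\gtrsim\frac\kappa{1+\sigma}.$$

So $y(x)\gtrsim\kappa Y_R(p_0)$. As $Y_R$ is decreasing, this range contributes $O(F(n_0))$ to $F(0)$. For $x\le\sqrt N$ we have $y\ge1$, and the contribution $O(\sqrt N)$ is negligible beside $F(n_0)\gtrsim N/\ln N$. ∎

In particular, $F(n_0)$ equals the right side of (S1) up to a factor $1+O(\rho)+o(1)$.

## 5. Lower bound for all protocols

Take the pair (S10) or (S11), and put $V=F(X)-W$.

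We first absorb the last term of $E$. For reward, $ny\ge m^3ne^{-u_0n}\ge m^3/2$ for $1\le n\le n_1$. For punishment, $q^2y/n\to\infty$ uniformly. Since $H\le n$, in both cases $CH/y\le\rho q^2/2$.

Put $B'=B+3\rho H\le3H$. Completing the square,

$$(1+40\rho)\frac{q^2u^2}2-\frac{2uB'}y\ge-\frac{2aB'^2}{(1+40\rho)q^2\varphi}.$$

Hence (S7) gives, for every admissible $u$,

$$\frac{LV}r+(1+41\rho)\frac{q^2u^2}2\ge2a\Big[(1-3\rho)H+\mathbf 1_{n\ge2m}\frac{\Delta^2}{4\rho h}-\frac{B'^2}{(1+40\rho)q^2\varphi}\Big]. \tag{S13}$$

We claim that the bracket is nonnegative.

If $n<2m$, then $n/(q^2\varphi)$ is at most $9/m^2$ for reward and is $o(1)$ for punishment. Since $B'^2\le9Hn$, the subtracted term is at most $H/2$.

If $n\ge2m$, then $q^2\varphi\ge(1-\rho)h$ by (5). With $z=\Delta/h$ we have $H\ge(1-z)h$ and $B'\le(1+3\rho)(1+z)h$. For small $\rho$, the bracket divided by $h$ is therefore at least

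$$(1-3\rho)(1-z)+\frac{z^2}{4\rho}-(1-21\rho)(1+z)^2\ge18\rho-3z+\frac{z^2}{8\rho}=\frac{(z-12\rho)^2}{8\rho}.$$

This proves the claim.

The total jump rate is at most $N$, so Dynkin's formula applies to any protocol. It gives

$$(1+41\rho)\,\mathcal C\ge V(\xi(0))-\mathbb E\,V(\xi(\tau\wedge t)).$$

We have $V\le F(0)$ everywhere, and $V\le o(F(n_0))$ once the target is reached. Letting $t\to\infty$,

$$(1+41\rho)\,\mathcal C\ge(1-o(1))F(n_0)-\varepsilon F(0)=(1-o(1))F(n_0),$$

by Lemma S4. Letting $N\to\infty$ and then $\rho\to0$ proves the lower bound in (S1).

**Proof of Proposition 3.** Here constants may also depend on the bound on $\mu$, so that $u\lesssim\omega$. Repeat the argument with

$$\varphi(x)=\psi_R(x+\rho^3/\omega),\qquad y(0)=\kappa .$$

The shift $\rho^3/\omega$ is $o(N)$ and exceeds $N/\ln N$. The pair is regular for (S4), by the checks in Lemma S4 and because $\varphi/y=o(1)$ for $x\le m$. Since $\varphi\gtrsim\kappa/N$, we have $y\gtrsim\kappa/\sigma$ everywhere. Laplace's method gives $y(pN)\sim\kappa(1-p)/(\sigma p)$. Hence

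$$F(0)\lesssim F(n_0)\sim\frac{2N\sigma}{\kappa}\int_{p_0}^{1-\delta}\frac{p}{1-p}\,dp .$$

For $n\ge\rho/\omega$ we have $ny\to\infty$ and $q^2\varphi\ge(1-\rho)h$, so (S13) holds with a nonnegative bracket.

For $n<\rho/\omega$ we have $\varphi\gtrsim\kappa\omega/\rho$ and $y\lesssim\kappa\ln(1/\rho)$. Thus $u/y\lesssim\rho\ln(1/\rho)\,a$, and (S7) gives $LV\ge0$ directly when $\rho$ is small.

Dynkin's formula now gives $(1+41\rho)\mathcal C\ge(1-o(1))F(n_0)$, and letting $\rho\to0$ proves the proposition. ∎

## 6. Cost and reliability of the optimal protocol

Take the pair and protocol in (6). Then $u=2\varphi/y\lesssim1/\ell=o(1)$, so the protocol is admissible, and $u/y=2a$. Stop the chain when $n\in\{n_*,n_1\}$. This happens almost surely, because the chain is finite and $n$ can increase from every state in between. No cost accrues afterwards.

For $n<2m$ the function $W$ does not control the difference between $B$ and $H$, so we add one more correction:

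$$V=F(X)+W+2\alpha\,a(n)H .$$

A flip at $i$ changes $a(n)H$ by

$$a\nabla_iH+(1-2\xi_i)a'H+O(an/\ell^2+a/\ell).$$

For $n\ge n_*$ we have $n/\ell^2\lesssim\omega^2n+1/n+m^2/n^3=o(1)$. Lemma S1 and (S2) thus give $r^{-1}L[a(n)H]=2aD_1+o(aH)$. Since $B=H+\alpha D_1$, the second inequality in (S7) becomes

$$\frac{LV}r\le-2a\Big[(1-10\rho)H+\mathbf 1_{n\ge2m}\frac{\Delta^2}{4\rho h}\Big]. \tag{S14}$$

The cost rate is $q^2u^2/2=2aq^2\varphi$, and (5) and (6) give

$$q^2\varphi\le(1+1/n)\,h\,\min\{1,n/m^3\}.$$

For $n<2m$ this is at most $8/m$, whereas $H\ge1/k$. For $n\ge2m$, with $z=\Delta/h$, the bracket in (S14) is at least

$$h\Big(1-10\rho-z+\frac{z^2}{4\rho}\Big)\ge(1-11\rho)h .$$

In both cases,

$$r^{-1}LV\le-(1-12\rho)\,q^2u^2/2. \tag{S15}$$

By Lemma S3, $V$ starts at $(1+o(1))F(n_0)$ and is everywhere at least $-o(F(n_0))$. Dynkin's formula gives

$$(1-12\rho)\,\mathcal C\le(1+o(1))F(n_0).$$

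The protocol does not depend on $\rho$. So $\mathcal C\le(1+o(1))F(n_0)$, which by (S12) is the value in (S1).

It remains to bound the failure probability. Since $\psi_v\le1$, we have $y(x)\le xe^{-m/x}$. At $n=n_*$, therefore,

$$V\ge\int_{n_*+1}^{2n_*}\frac{2e^{m/x}}{x}\,dx\ge e^{m/(2n_*)}\ge e^{(\ln N)^2/2}.$$

On the other hand, $F(n_0)\lesssim N(1+\sigma)/\kappa=o(N^2)$. By (S15), the stopped process $V+F(n_0)$ is a nonnegative supermartingale. Hence

$$\mathbb P(\text{failure})\le N^2e^{-(\ln N)^2/2}\le e^{-(\ln N)^2/3}\le\varepsilon .$$

This completes the proof of Theorem 1. ∎
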